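# A short proof of Berger's convergence theorem for continuous-time fictitious play

Claude

*Autonomous unpublished manuscript*

**Abstract** Berger (2012) showed by projective geometry that one Nash equilibrium attracts all cyclic paths of continuous-time fictitious play in a finite two-person game, provided the game has the parallel property and its completely mixed equilibria form a set of codimension 2. In this note we derive the theorem from one conserved 2×2 determinant and one change of variables. The argument also gives a formula for the selected equilibrium and the rate $O(1/t)$.

*Journal of Economic Literature* classification numbers: C72.

**Key words** Continuous-Time Fictitious Play, Best Response Dynamics, Equilibrium Selection, Angular Momentum.

## 1 Introduction

In the fictitious play process of Brown (1951), each player responds optimally to the time average of the opponent's past play. The process approaches the equilibrium set in zero-sum games (Robinson, 1951), but in other games it may cycle without doing so (Shapley, 1964). Approaching a continuum of equilibria is also weaker than converging to one of them, as Moon (2026) shows for certain zero-sum games in discrete time.

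For continuous-time fictitious play (CFP), Berger (2012, Theorem 3) found conditions under which all cyclic paths converge to the same equilibrium. The game must have the *parallel property*, and its completely mixed equilibria must form a set of codimension 2. His proof, the only one we know of in this generality, studies a return map. Pappus' theorem, an induction on the number of switches and a second induction on the dimension show that this map is an elation. A semistability lemma and an argument at the boundary of the state space then give convergence.

The proof below uses no return map, no projective geometry and no induction. We project cumulative play onto a plane, where the parallel property says that angular momentum is conserved. The share of time spent on each best response during one revolution therefore depends on the game alone, and these shares determine the limit.

The ingredients have precedents. The conservation law is the polygon argument for Kepler's area law in Newton (1687, Book I, Proposition 1). For zero-sum games it corresponds to the known $1/t$ decay of the standard Ljapunov function (Hofbauer, 1995, Harris, 1998). The Hamiltonian structure of the zero-sum case is developed by van Strien (2011); see also Abernethy et al. (2019). Planar arguments are used for other classes of games by Metrick and Polak (1994), Berger (2005) and Wu et al. (2024), and Krishna and Sjöström (1998) analyze cyclic paths through the times between switches. What we add is that Berger's hypotheses supply the conservation law without any zero-sum assumption, and that this law identifies the limit.

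Section 2 fixes the definitions, and Section 3 records two elementary facts about planar motion. Section 4 proves the theorem and revisits Berger's examples. Section 5 computes the selected equilibrium for symmetric 4×4 zero-sum games with a completely mixed equilibrium and no duplicate strategies. Section 6 summarizes. The appendix serves Section 5 only.

## 2 Fictitious Play

### 2.1 Notation

Let $S_n$ be the probability simplex in $\mathbb{R}^n$, with vertices $\mathbf{e}_i$. A prime denotes transposition. We treat two kinds of finite two-person games together. For pure strategies $i,j$ of the same player, $f_{ij}$ is the payoff advantage of $i$ over $j$, and $\mathbf{d}_{ij}$ is the displacement caused by replacing $j$ with $i$.

- In a *symmetric game* $A$, played in a single population, the state space is $X=S_n$. Here $f_{ij}(\mathbf{x})=(\mathbf{e}_i-\mathbf{e}_j)'A\mathbf{x}$ and $\mathbf{d}_{ij}=\mathbf{e}_i-\mathbf{e}_j$.
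- In a *bimatrix game* $(A,B)$, the states are pairs $\mathbf{x}=(\mathbf{p},\mathbf{q})\in X=S_n\times S_m$. For player 1, $f_{ij}(\mathbf{x})=(\mathbf{e}_i-\mathbf{e}_j)'A\mathbf{q}$ and $\mathbf{d}_{ij}=(\mathbf{e}_i-\mathbf{e}_j,\mathbf{0})$. For player 2, $f_{ij}(\mathbf{x})=(\mathbf{e}_i-\mathbf{e}_j)'B\mathbf{p}$ and $\mathbf{d}_{ij}=(\mathbf{0},\mathbf{e}_i-\mathbf{e}_j)$.

The vertices of $X$ are the *pure states*. The set $BR(\mathbf{x})\subseteq X$ of (pairs of) best responses to $\mathbf{x}$ is convex and is determined by the signs of the numbers $f_{ij}(\mathbf{x})$. A state is a Nash equilibrium if $\mathbf{x}\in BR(\mathbf{x})$. The completely mixed equilibria are the interior states at which all $f_{ij}$ vanish. Codimension is measured in the affine hull of $X$.

### 2.2 Continuous Fictitious Play

A *CFP path* is a locally absolutely continuous map $\mathbf{x}:[t_0,\infty)\to X$, where $t_0>0$, with $\dot{\mathbf{x}}\in(BR(\mathbf{x})-\mathbf{x})/t$ almost everywhere. Equivalently,

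$$\frac{d}{dt}\big(t\,\mathbf{x}(t)\big)\in BR(\mathbf{x}(t)). \tag{1}$$

In the time variable $\log t$ this is the best response dynamics.

### 2.3 Cyclic Play

As in Berger (2012), a CFP path is *cyclic* if there are times $t_0<t_1<t_2<\cdots$ and a periodic sequence of pure states $\mathbf{b}_1,\mathbf{b}_2,\ldots$, with $\mathbf{b}_{k+1}\ne\mathbf{b}_k$, such that

$$BR(\mathbf{x}(t))=\{\mathbf{b}_k\}\qquad\text{for } t_{k-1}<t<t_k .$$

If a player switches from $j$ to $i$ at time $t_k$, then $f_{ij}(\mathbf{x}(t_k))=0$ by continuity. The jump $\mathbf{b}_{k+1}-\mathbf{b}_k$ is the sum of the vectors $\mathbf{d}_{ij}$ of the one or two players who switch.

## 3 Planar Motion

The *angular momentum* of a motion $\mathbf{z}(t)$ in $\mathbb{R}^2$ is $\det(\mathbf{z},\dot{\mathbf{z}})$.

**Lemma 1 (Newton)** *Let $\mathbf{z}(t)$ be continuous and piecewise affine. If each jump $\Delta$ of the velocity satisfies $\det(\mathbf{z},\Delta)=0$ at the time it occurs, then the angular momentum is constant.*

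*Proof* Between jumps its derivative is $\det(\dot{\mathbf{z}},\dot{\mathbf{z}})=0$. At a jump it changes by $\det(\mathbf{z},\Delta)=0$. □

In polar coordinates, with $\mathbf{z}=r\,\mathbf{u}(\theta)$ and $\mathbf{u}(\theta)=(\cos\theta,\sin\theta)'$, we have

$$\det(\mathbf{z},\dot{\mathbf{z}})=r\det(\mathbf{u}(\theta),\dot{\mathbf{z}})=r^2\dot\theta . \tag{2}$$

## 4 The Main Result

A hyperplane of indifference $\{f_{ij}=0\}$ is parallel to $\mathbf{d}_{ij}$ exactly when $f_{ij}(\mathbf{d}_{ij})=0$.

**Definition 1** *A game has the* parallel property *if $f_{ij}(\mathbf{d}_{ij})=0$ whenever a player switches from $j$ to $i$ along a cyclic CFP path.*

*Remark:* Berger's Definition 3 requires parallelism of every hyperplane of indifference between two pure best responses, so a game with his property also has ours. The condition holds in all bimatrix games and in all symmetric zero-sum games.

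**Theorem 1 (Berger)** *Suppose that a finite two-person game has the parallel property and that its completely mixed Nash equilibria form a set of codimension 2. Then all cyclic CFP paths converge to one and the same Nash equilibrium $\mathbf{x}^*$.*

*Proof* We may assume that a cyclic path exists.

*Step 1: Projection to the plane.* Within the affine hull of $X$, the affine hull $L$ of the completely mixed equilibria is given by two independent equations. Since the coordinates of a state have a fixed sum, we can write them as $P\mathbf{x}=\mathbf{0}$, where $P$ is a matrix with two rows. Each $f_{ij}$ vanishes on $L$, so

$$f_{ij}(\mathbf{x})=\ell_{ij}(P\mathbf{x})\qquad(\mathbf{x}\in X)$$

for some linear form $\ell_{ij}$ on $\mathbb{R}^2$. Hence $BR(\mathbf{x})=X$ if $P\mathbf{x}=\mathbf{0}$, and otherwise $BR(\mathbf{x})$ depends only on the polar angle $\theta$ of $P\mathbf{x}$.

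Let $\mathbf{b}(\theta)$ be the pure best response at angle $\theta$, with ties broken lexicographically, and put

$$h(\theta)=\det\big(\mathbf{u}(\theta),P\mathbf{b}(\theta)\big).$$

Both functions are $2\pi$-periodic, and neither refers to a path. As there are finitely many $\ell_{ij}$, the function $\mathbf{b}$ is a step function.

*Step 2: Angular momentum is a nonzero constant.* Take any cyclic path and set $\mathbf{z}(t)=tP\mathbf{x}(t)$ for $t_0\le t<\sup_k t_k$. By (1), $\dot{\mathbf{z}}=P\mathbf{b}_k$ on $(t_{k-1},t_k)$.

A switch from $j$ to $i$ at time $t_k$ adds $P\mathbf{d}_{ij}$ to the velocity. The form $\ell_{ij}$ vanishes at $\mathbf{z}(t_k)$ by indifference, and at $P\mathbf{d}_{ij}$ by the parallel property. It is not the zero form, because $i$ is strictly better than $j$ just after $t_k$. Its kernel is therefore a line, so $\det(\mathbf{z}(t_k),P\mathbf{d}_{ij})=0$. By Lemma 1, $\det(\mathbf{z},\dot{\mathbf{z}})$ equals a constant $c$.

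Suppose $c=0$. On $(t_1,t_2)$ the best response is unique, so $\mathbf{z}\neq\mathbf{0}$ there, and by (2) $\mathbf{z}$ stays on one open ray from the origin. At $t_1$ and $t_2$ the best response is not unique, so $\mathbf{z}$ lies in the closure of this ray but not on the ray. Thus $\mathbf{z}(t_1)=\mathbf{z}(t_2)=\mathbf{0}$. Being affine on $[t_1,t_2]$, $\mathbf{z}$ vanishes on the whole interval, a contradiction. So $c\ne0$, and in particular $\mathbf{z}$ never vanishes.

*Step 3: The angle as a clock.* Write $\mathbf{z}=r\,\mathbf{u}(\theta)$ with $\theta(t)$ continuous. Between switches, (2) reads $c=r\,h(\theta)=r^2\dot\theta$. Hence $\theta$ is strictly monotone and

$$dt=c\,h(\theta)^{-2}\,d\theta . \tag{3}$$

The path switches infinitely often, while $\mathbf{b}$ has finitely many jumps in any bounded interval, so $\theta$ is unbounded. By (3), every revolution takes the same time $|c|\int_0^{2\pi}h^{-2}\,d\theta$. This integral is therefore finite and positive, and $t_k\to\infty$. Define

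$$\mathbf{x}^*=\frac{\int_0^{2\pi}\mathbf{b}(\theta)\,h(\theta)^{-2}\,d\theta}{\int_0^{2\pi}h(\theta)^{-2}\,d\theta}. \tag{4}$$

This state does not depend on the path. By (1) and (3),

$$t\big(\mathbf{x}(t)-\mathbf{x}^*\big)-t_0\big(\mathbf{x}(t_0)-\mathbf{x}^*\big)
=c\int_{\theta(t_0)}^{\theta(t)}\big(\mathbf{b}(\varphi)-\mathbf{x}^*\big)\,h(\varphi)^{-2}\,d\varphi .$$

The integrand is periodic with mean zero, so the right-hand side is bounded. Hence $\mathbf{x}(t)=\mathbf{x}^*+O(1/t)$.

Finally, each $\mathbf{b}_k$ is a best response at arbitrarily late times, and so by continuity is a best response to $\mathbf{x}^*$. By (4), $\mathbf{x}^*$ is a convex combination of the $\mathbf{b}_k$. Thus $\mathbf{x}^*\in BR(\mathbf{x}^*)$. □

Formula (4) has a geometric meaning. Up to the scale factor $|c|$, every cyclic path makes $\mathbf{z}$ run around the same polygon $r=1/|h(\theta)|$, whose area element is $\frac12h^{-2}d\theta$. So *the weight of a pure state in $\mathbf{x}^*$ is the fraction of the polygon's area on which that state is the best response.* We apply this rule to Berger's three examples.

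### 4.1 Example 1: Matching Pennies

Consider a 2×2 bimatrix game with a strict best response cycle and completely mixed equilibrium $(\mathbf{p}^*,\mathbf{q}^*)$. With $P\mathbf{x}=(p_1-p_1^*,\,q_1-q_1^*)'$, the best response regions are the four quadrants. The pure state $(i,j)$ is mapped to a vector $(\pm(1-p_i^*),\pm(1-q_j^*))'$. Its part of the polygon is thus a right triangle with legs $1/(1-q_j^*)$ and $1/(1-p_i^*)$. The area is proportional to $p_i^*q_j^*$, so $(i,j)$ is played for the fraction $p_i^*q_j^*$ of each revolution.

### 4.2 Example 2: Rock-Scissors-Paper

In the standard zero-sum version, let $P$ map $S_3$ onto an equilateral triangle centered at the origin. Rotation through $2\pi/3$ permutes the best response regions and preserves the polygon. The three areas are equal, and $\mathbf{x}^*=(\frac13,\frac13,\frac13)'$.

### 4.3 Example 3: 2×2 Role Games

The role game of Example 1 is the symmetric game whose pure strategies $(i,j)$ prescribe one action for each role. Against a state with marginals $\mathbf{p}$ and $\mathbf{q}$, strategy $(i,j)$ earns $\frac12((A\mathbf{q})_i+(B\mathbf{p})_j)$. The completely mixed equilibria are the interior states with marginals $\mathbf{p}^*$ and $\mathbf{q}^*$, a set of codimension 2.

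The marginals of a cyclic path form a cyclic path of Example 1. By Step 2 they never reach $(\mathbf{p}^*,\mathbf{q}^*)$, so the action of only one role changes at each switch. The payoff difference for such a switch depends only on the other role's marginal, which the displacement leaves unchanged. Hence the parallel property holds. The polygon is that of Example 1, so $x^*_{(i,j)}=p_i^*q_j^*$. This recovers the equilibrium computed in Berger (2001).

## 5 Symmetric 4×4 Zero-Sum Games

Berger (2012, Proposition 1) applies his theorem to equilibrium selection in symmetric 4×4 zero-sum games. The area rule expresses the selected equilibrium in terms of the payoffs.

**Proposition 1** *Let $A=-A'$ be a 4×4 game with pairwise distinct rows and a completely mixed equilibrium. Then all CFP paths starting outside the equilibrium set follow the same cycle of best responses and converge to the same equilibrium $\mathbf{x}^*$. Strategies outside the cycle have weight zero in $\mathbf{x}^*$. If $i$ has predecessor $j$ and successor $k$ in the cycle, then, up to a common normalizing factor,*

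$$x_i^*=\frac{a_{ij}+a_{jk}+a_{ki}}{a_{ij}\,a_{ki}} .$$

The proof is in Section 7.

Some restriction on the rows is needed, although Berger's proposition states none. Duplicate the strategy rock in Example 2. A path that always uses the first copy and a path that always uses the second have different limits. These paths are not cyclic in the sense of Section 2.3, so Theorem 1 is unaffected.

## 6 Summary

Each hypothesis of Berger's theorem has one task in the proof. Codimension 2 makes the best response a function of an angle in the plane. The parallel property makes angular momentum constant. Cyclic play ensures that this constant is nonzero and that the motion keeps revolving. The limit is then the average of play over one revolution, which is the same for all cyclic paths.

## 7 Appendix

### 7.1 Proof of Proposition 1

Let $\mathbf{x}^0$ be a completely mixed equilibrium, so that $A\mathbf{x}^0=\mathbf{0}$. The matrix $A$ is nonzero, singular and skew-symmetric, and hence has rank 2. Therefore $a_{ij}=\det(\mathbf{v}_j,\mathbf{v}_i)$ for vectors $\mathbf{v}_1,\ldots,\mathbf{v}_4$ spanning $\mathbb{R}^2$. These vectors are distinct because the rows of $A$ are.

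Let $P$ have columns $\mathbf{v}_i$. Then $(A\mathbf{x})_i=\det(P\mathbf{x},\mathbf{v}_i)$, and every state with $P\mathbf{x}=\mathbf{0}$ is an equilibrium. The completely mixed equilibria are the interior states with $P\mathbf{x}=\mathbf{0}$. They have codimension 2, so Theorem 1 applies with this $P$.

Put $H(\mathbf{z})=\max_i\det(\mathbf{z},\mathbf{v}_i)$. Since $\sum_i x^0_i\mathbf{v}_i=\mathbf{0}$ with positive weights, $H$ is positive away from the origin. Thus $K=\{H\le1\}$ is a compact convex polygon.

Take a CFP path starting outside the equilibrium set, and let $\mathbf{z}=tP\mathbf{x}$, so that $\mathbf{z}(t_0)\ne\mathbf{0}$. For almost every $t$, both $\mathbf{z}$ and $H(\mathbf{z})$ are differentiable and (1) holds. If $i$ is a best response at such a time, then the nonnegative function $H(\mathbf{z})-\det(\mathbf{z},\mathbf{v}_i)$ vanishes at $t$, and hence so does its derivative:

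$$H(\mathbf{z})=\det(\mathbf{z},\mathbf{v}_i),\qquad \frac{d}{dt}H(\mathbf{z})=\det(\dot{\mathbf{z}},\mathbf{v}_i).$$

By (1), $\dot{\mathbf{z}}$ is a convex combination of these $\mathbf{v}_i$. Averaging gives $H(\mathbf{z})=\det(\mathbf{z},\dot{\mathbf{z}})$ and $\frac{d}{dt}H(\mathbf{z})=0$. So $H(\mathbf{z})$ is a constant $c>0$, and $\mathbf{z}$ revolves on the boundary of $cK$ with $\dot\theta=c/r^2$ bounded away from zero.

Because the $\mathbf{v}_i$ are distinct, the best response is unique on the relative interior of each side, and different sides belong to different strategies. The path is therefore cyclic, with its cycle given by the sides of $K$ in counterclockwise order. By Theorem 1 it converges to the equilibrium (4).

Here $h(\theta)=H(\mathbf{u}(\theta))$, so the polygon in the area rule is $K$. If $j,i,k$ are consecutive in the cycle, the side belonging to $i$ runs from $(\mathbf{v}_j-\mathbf{v}_i)/a_{ij}$ to $(\mathbf{v}_i-\mathbf{v}_k)/a_{ki}$. Twice the area of the triangle spanned by this side and the origin is

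$$\frac{\det(\mathbf{v}_j-\mathbf{v}_i,\ \mathbf{v}_i-\mathbf{v}_k)}{a_{ij}\,a_{ki}}=\frac{a_{ij}+a_{jk}+a_{ki}}{a_{ij}\,a_{ki}},$$

which is the stated weight. □
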